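# The Price of Pruning Progressions in Real-Time Networks-on-Chip with Finite Signal Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Simultaneous Progressing Switching Protocols (SP²) of Ueter et al. advance a message on all of its links or on none. A message then has few buffer states, but arbitration is global. Ueter et al. left open how to implement this arbitration, and whether other protocols could profitably prune the state space. We study both questions on 2-D meshes with static routes and constrained deadlines, when signals travel a fixed number of hops per cycle.

Let routes have at most $\eta$ links, and let the clock be faster by a fixed factor $s\ge1$. We construct flow sets that pass the jitter-based SP² schedulability test, but on which every protocol that meets the deadlines gives some flow $2^{\Omega(\eta^{1/\lfloor s\rfloor})}$ buffer states. The exponent $1/\lfloor s\rfloor$ is optimal for every $s$: for this test, XY routes, polynomial message sizes and message-sized buffers, $2^{O(\eta^{1/\lfloor s\rfloor}\log\eta)}$ states suffice. If the all-or-nothing property is kept and control bandwidth is unrestricted, the optimal worst-case speedup is $(1+o(1))\ln\eta/\ln\ln\eta$.

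**Keywords:** Network-on-Chip, Real-Time Scheduling, Progression States, Speedup Factors

## I. Introduction

A network-on-chip (NoC) in a hard real-time system must deliver every message by its deadline, and its designer must be able to prove this. Time-division multiplexing does so with static tables [8]. Priority-based wormhole switching reacts to the traffic at run time, but is difficult to analyze [4], [5].

Ueter et al. [1] attributed this difficulty to the number of *progression states*, i.e., the ways in which a message can be spread over the buffers of its route. Under their SP², a message with $C$ flits and $\eta$ links has only $C+\eta$ states, and uniprocessor self-suspension tests [2] apply. They noted that SP² needs global decisions and deferred its implementation. They also suggested looking between SP² and wormhole switching for protocols that discard unnecessary progressions.

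The analysis in [1] assumes that a release at one router can stop a distant link in the same cycle. The same analysis was later developed for stationary gang scheduling [3]. Other proposals arbitrate in advance for whole time slots [7], or change the flow control to avoid repeated blocking [6]. These works analyze particular designs. The closest limitation result that we know is by Adler et al. [9], who showed that buffering can improve the throughput of messages with deadlines on a line by a logarithmic factor. It compares offline schedules and does not count states. We know of no earlier lower bound on the number of progression states that holds for all protocols.

**Contributions:** We let information travel a fixed number of hops per cycle and answer three questions.

- *Can a protocol keep the guarantees of SP² with few progression states?* Not at any constant speedup. At speed $s$, some flow sets force $2^{\Omega(\eta^{1/\lfloor s\rfloor})}$ states (Theorem 1). They lie in one row of the mesh, and the protocol may be tailored to them.
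- *How much pruning does a faster clock buy?* For XY routes, polynomial message sizes and the jitter-based test, a protocol with message-sized buffers matches the logarithm of this bound within a factor $O(\log\eta)$ (Theorem 2, Corollary 1). The exponent is $1$ for $1\le s<2$, it is $1/2$ for $2\le s<3$, and so on.
- *What does SP² itself cost?* A speedup of $(1+o(1))\ln\eta/\ln\ln\eta$ is necessary in the worst case. With unrestricted control bandwidth, it is sufficient for arbitrary static routes on the mesh (Theorem 3).

## II. System Model and Problem Definition

The NoC is a finite 2-D mesh. Adjacent routers are joined by two opposite links. Each router is joined to its core by an injection link and an ejection link. Cycle $t$ is the interval $[t,t+1)$, for an integer $t\ge0$.

In one cycle, a link carries at most one flit and a flit crosses at most one link. Flits follow static routes in order and are never dropped or copied. Links are the only contended resources, and buffers are not limited.

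### A. Messages and Sporadic Flows

Flow $f_k$ has a route of $\eta_k$ distinct links, including its injection and ejection links. Its messages have $C_k$ flits, with shorter ones padded. It has an integer minimum inter-arrival time $T_k$ and an integer deadline $D_k\le T_k$. An undisturbed message takes
$$c_k=C_k+\eta_k-1$$
cycles. Smaller indices have higher priority, and $share_k$ is the set of higher-priority flows that have a link in common with $f_k$. An *XY route* goes straight along a row and then straight along a column.

At *speed* $s\ge1$, a release pattern is *legal* if the releases of each $f_k$ occur at integer times at least $sT_k$ apart. A protocol is *correct at speed $s$* if, in every legal pattern, each message of $f_k$ is delivered within $sD_k$ cycles. Correctness at one speed implies correctness at all higher speeds.

### B. Switching Mechanisms

A link is located at the router that it leaves. An injection link, and a release at the corresponding core, are located at the router of that core.

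**Definition 1 (Causality).** Let $v\ge1$ be an integer. A release at time $r$ is *visible* to a link in cycle $t$ if $r\le t$ and their locations are at most $v(t+1-r)$ hops apart. A protocol is *$v$-causal* if the action of each link in each cycle is determined by the releases visible to it.

The protocol may know the flow set and the global time, and it need not follow the priorities. Its memory, computation and control bandwidth are unrestricted. A faster clock also accelerates its control signals.

**Definition 2 (Progression states).** The *state* of a message of $f_k$ is $(x_1,\dots,x_{\eta_k})$, where $x_h$ counts its flits that have crossed the $h$-th link. A protocol *has at most $K$ states* if, for each flow, at most $K$ such vectors occur over all legal patterns, messages and times.

The state is equivalent to the buffer vector $(C_k-x_1,\,x_1-x_2,\dots,x_{\eta_k})$ of [1].

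**Definition 3 (Simultaneous progressing).** A protocol is *simultaneous* if every state has the form
$$x_h=\min\{C_k,\max\{0,p-h+1\}\}\quad\text{for all }h,$$
for some $p\in\{0,\dots,c_k\}$.

Every SP² schedule has this property, with $p$ the number of cycles in which the message has been granted its route.

### C. Problem Definition

The *pruning problem* is: *given $s$ and $\eta$, how many states does a causal protocol need in order to be correct at speed $s$ on a flow set that the SP² analysis accepts at speed 1?*

The *implementation problem* is: *which speed does a causal simultaneous protocol need on such a flow set?*

## III. Existing Analytical Approaches for SP²

### A. Summary of Existing Analyses

At every instant, *ideal SP²* scans the pending messages in priority order. It grants a message its whole route if none of these links has been granted yet. A flow set is *ideally schedulable* if this rule meets all deadlines for all real release times at least $T_k$ apart and all demands of at most $c_k$ time units.

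**Definition 4 (Jitter test).** A flow set is *accepted* if there are positive integers $R_k\le D_k$ such that, for all $k$,
$$c_k+\sum_{f_j\in share_k}\left\lceil\frac{R_k+R_j-c_j}{T_j}\right\rceil c_j\le R_k. \tag{1}$$

This is Eq. (4) of [1] with execution times $c_k$ and all binary parameters set to zero. The *refined test* in Section VI of [1] drops the jitter $R_j-c_j$ when $share_j\subseteq share_k$. Our lower bounds use accepted sets, so they also hold for every less pessimistic test.

The next two lemmas are known [1]–[3]. We prove them in the form needed here.

**Lemma 1.** Let messages be released at least $T$ apart. Suppose that each receives at most $c$ units of service, all within time $R$ of its release, where $c\le R\le T$, and that the total service rate is at most 1. Then an interval of length $t>0$ contains at most $\lceil(t+R-c)/T\rceil c$ units of service.

*Proof.* Let the interval start at $t_0$, and let $n=\lceil(t+R-c)/T\rceil$. We may assume that more than $n$ messages are served in it. The first of them, released at $r$, receives at most $r+R-t_0$. Those from the $(n+1)$-th onward together receive at most $t_0+t-r-nT$. These two amounts sum to $t+R-nT\le c$. The other $n-1$ messages receive at most $c$ each. ∎

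**Lemma 2.** A flow set that passes the jitter test or the refined test is ideally schedulable.

*Proof.* We show by induction on $k$ that response times are at most $R_k$. Consider the first message of $f_k$ that violates this, released at $r$. Let $t_0\le r$ be minimal such that, at every instant of $[t_0,r)$, some flow of $share_k$ is granted.

Throughout $[t_0,t_0+R_k)$, this message or a flow of $share_k$ is granted. The message receives less than $c_k$, and Lemma 1 bounds the service of each $f_j\in share_k$. If $share_j\subseteq share_k$, the minimality of $t_0$ shows that no earlier message of $f_j$ is pending at $t_0$. Such a flow receives at most $\lceil R_k/T_j\rceil c_j$. Under either test, the total is less than $R_k$, a contradiction. ∎

### B. Progressions under Finite Signal Speed

**Example 1.** Let $s=v=1$, and take routers $0,\dots,4$ in a row. Flow $f_1$ sends one flit from 3 to 4 with deadline 3. Flow $f_2$ sends five flits from 0 to 4 with deadline 13. With $T_1=T_2=13$, the set is accepted.

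Run a correct causal simultaneous protocol with $f_2$ alone, and let its fifth flit be injected in cycle $t+1$. Now add a release of $f_1$ at time $t$. The injection link of $f_2$ cannot see this release by cycle $t+1$, so it acts as before. By Definition 3, the first flit of $f_2$ crosses link $(3,4)$ in cycle $t+1$. But $f_1$ needs that link in exactly that cycle. Hence no such protocol exists.

A message can make room at short notice only by changing its state locally. The next section shows that many independent local changes must be possible.

## IV. A Lower Bound on the Number of Progression States

The proof uses indistinguishability, as in distributed computing [10], and nested time windows of increasing load, as in lower bounds for online scheduling [11]. Lemma 5 links these ideas to the number of states.

### A. A Nested Flow Set

Fix $s\ge1$ and positive integers $v,m,M,N$ with $N>3s$. For $0\le i\le m$, let
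$$\ell_i=(4vMN)^i,\qquad w_i=N\ell_i,\qquad \delta=\frac1s-\frac3N>0.$$
Thus $\ell_i=4vMw_{i-1}$ for $i\ge1$.

The flow set $\mathbf F$ forms a tree and lies in one row. Its root has level $m$ and goes from router $0$ to router $\ell_m$. A flow of level $i$ goes from some router $y$ to $y+\ell_i$. If $i\ge1$, it has $M$ children of level $i-1$, with sources
$$y+(4\alpha-2)vw_{i-1},\qquad \alpha=1,\dots,M.$$
Since $\ell_{i-1}\le w_{i-1}$, the children lie within the span of their parent, and no two of them have a router in common.

Lower levels have higher priority. With $\hat D_{-1}=0$, a flow of level $i$ has deadline and message size
$$\hat D_i=\lfloor w_i/s\rfloor,\qquad \hat C_i=\hat D_i-M\hat D_{i-1}-\ell_i-1.$$
All minimum inter-arrival times are $2\hat D_m$.

**Lemma 3.** We have $\hat C_i>\delta w_i$ for all $i$, and $\mathbf F$ is accepted.

*Proof.* For $i=0$, we have $\hat C_0>w_0/s-3$. For $i\ge1$, we have $M\hat D_{i-1}\le\ell_i/4$ and $\ell_i\ge4$. In both cases, $\hat C_i>w_i/s-3\ell_i=\delta w_i$.

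A flow of level $i$ has $\ell_i+2$ links, so its undisturbed time is $\hat D_i-M\hat D_{i-1}$. By induction, the undisturbed times in its subtree sum to $\hat D_i$. Its $share$ set consists of its proper descendants. Choose each $R_k$ equal to the deadline. Then every ceiling in (1) equals 1, and (1) holds with equality. ∎

### B. Chains and Sensitivity

Fix a $v$-causal protocol that is correct for $\mathbf F$ at speed $s$. In the patterns below, each flow releases at most once, so they are legal.

**Definition 5 (Chains).** The *chain of level $m$* is the pattern with a single release, of the root at time 0. Its *tip* is the root and its *window* is $[0,w_m)$.

Let $P$ be a chain of level $i\ge1$. Divide its window into consecutive *subwindows* of length $w_{i-1}$. For a child $g$ of its tip and a subwindow $I$, let $P+(g,I)$ be $P$ with an additional release of $g$ at the start of $I$. This is a chain of level $i-1$ with tip $g$ and window $I$.

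The pair $(g,I)$ is *sensitive for* a message of $P$ if the state of that message at the end of $I$ differs between $P$ and $P+(g,I)$. It is *sensitive* if this holds for some message of $P$.

**Lemma 4.** Let $0\le\theta<1$. Suppose that, for every chain of level at least 1, at most a fraction $\theta$ of its pairs are sensitive. Then $(m+1)\delta-m\theta<1$.

*Proof.* The *leaf links* of a flow are the row links of the level-0 flows in its subtree. The *load* of $(g,I)$ under a pattern is the fraction of cycles of $I$ in which a link carries a flit, averaged over the leaf links of $g$. The load of a chain is that of its tip and window, under the chain itself.

A message of level $i$ is delivered within $s\hat D_i\le w_i$ cycles. By Lemma 3, the tip of a chain therefore contributes more than $\delta$ to the load of that chain. In particular, the chain of level $m$ has load greater than $\delta$.

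Let $P$ have level $i\ge1$ and load $\rho$. All children of its tip have equally many leaf links, so the loads of its pairs under $P$ average to $\rho$. Loads lie in $[0,1]$. Hence some pair $(g,I)$ is not sensitive and has load at least $\rho-\theta$.

Compare $P$ with $P+(g,I)$. The messages of $P$ have the same states at the start of $I$ by causality. They have the same states at its end because the pair is not sensitive. They therefore send equally many flits over each link during $I$ in both patterns. The message of $g$ comes in addition, so $P+(g,I)$ has load greater than $\rho-\theta+\delta$.

After $m$ such steps, we obtain a chain with load greater than $(m+1)\delta-m\theta$. Its load is at most 1. ∎

**Lemma 5.** Suppose that the protocol has at most $2^b$ states. For every chain $P$, message of $P$ and subwindow $I$, at most $b$ children $g$ make $(g,I)$ sensitive for that message.

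*Proof.* The *zone* of a child consists of the links located within $v|I|$ hops of its source. Sources of distinct children are at least $4v|I|$ hops apart, so the zones are disjoint. A release of a child at the start of $I$ is visible, up to the end of $I$, only in its zone.

Let $A$ be the set of children in question. For $g\in A$, choose a link $e_g$ on which the flit count of the message at the end of $I$ differs between $P$ and $P+(g,I)$. This link lies in the zone of $g$.

For $S\subseteq A$, let $P_S$ add to $P$ a release of every child in $S$ at the start of $I$. Up to the end of $I$, the link $e_g$ sees the same releases under $P_S$ as under $P+(g,I)$ if $g\in S$, and the same as under $P$ otherwise. Its count therefore reveals whether $g\in S$. The patterns $P_S$ thus produce $2^{|A|}$ different states, so $|A|\le b$. ∎

**Theorem 1.** Let $s\ge1$, and let $v,b,m$ be positive integers with $m+1>s$. Put
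$$N=\left\lceil\frac{4s(m+1)}{m+1-s}\right\rceil,\qquad \ell=(4vmN^2b)^m.$$
There is an accepted flow set in one row, with routes of at most $\ell+2$ links and messages of at most $N\ell$ flits, on which every $v$-causal protocol that is correct at speed $s$ has more than $2^b$ states.

*Proof.* Note that $N\ge4s$, and take $\mathbf F$ with $M=mbN$, so that $\ell_m=\ell$. Suppose that a correct $v$-causal protocol has at most $2^b$ states.

A chain of level at least 1 has at most $m$ messages. By Lemma 5, each subwindow belongs to at most $mb=M/N$ sensitive pairs. Lemma 4 with $\theta=1/N$ gives
$$1>(m+1)\left(\frac1s-\frac3N\right)-\frac mN>(m+1)\left(\frac1s-\frac4N\right)\ge1,$$
where the last step uses the choice of $N$. This is a contradiction. ∎

One series of progressions visits at most $C_k\eta_k+1$ states. Up to this factor, Theorem 1 also bounds the number of distinct series from below.

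## V. A Block-Progressing Switching Protocol

Consider an accepted set with XY routes of at most $\eta$ links. Let $m\ge1$ be an integer and $B=4\lceil\eta^{1/m}/4\rceil$. We construct a protocol for speed $m$. It uses slots that move with the flits, as in time-division NoCs [8], and frames in the manner of Golestani [12].

### A. Blocks

A *line* consists of the links of one row or column that point in one direction, numbered $0,1,\dots$ in that direction. Each injection or ejection link is a line by itself and has number 0.

**Definition 6 (Blocks).** For $0\le i<m$, a *block of level $i$* consists of $B^i$ consecutive links of a line, the first of which has a number divisible by $B^i$. The *blocks of a flow* are the inclusion-maximal blocks contained in its route.

Any two blocks are nested or disjoint, so the blocks of a flow partition its route.

**Lemma 6.** A flow has at most $5mB$ blocks. The common blocks of two flows are consecutive, and in the same order, in both routes.

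*Proof.* On one line, a block of the flow with level $i<m-1$ lies in an aligned range of $B^{i+1}$ numbers that the route covers only partly. There are at most two such ranges, and hence at most $2B$ such blocks. There are at most $\eta/B^{m-1}\le B$ blocks of level $m-1$. Counting the row, the column and the two core links gives at most $4mB+2\le5mB$ blocks.

Two common links of two XY routes occur in the same order in both. Between them, both follow the unique XY path. Now let $\beta,\beta'$ be common blocks of $f_j$ and $f_k$, and let $\gamma$ be a block of $f_k$ between them. Then $\gamma$ lies on the route of $f_j$, inside a block $\gamma'$ of $f_j$. The block $\gamma'$ is disjoint from $\beta$ and $\beta'$, so it lies between them, and therefore on the route of $f_k$. Maximality gives $\gamma'=\gamma$. ∎

### B. Planning and Transmission

*Round* $u$ consists of the cycles $mu,\dots,mu+m-1$.

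**Planning.** The flits of a message released at $r$ become *available* at its first block in its *arrival round* $\lceil r/m\rceil$. In each round, each block *plans* one available flit that it has not planned before, if there is one. It chooses the highest-priority flow and, within that flow, the earliest flit. A flit planned in round $u$ at a block of $\lambda$ links becomes available at its next block in round $u+\lambda$.

**Transmission.** A block of level $i$ whose first link has number $y$ has one *gate cycle* in each round, namely the cycle $t\equiv y+i\pmod m$. At most one flit enters the block in a gate cycle. It then crosses one link per cycle to the end of the block.

- A block of level 0 sends a flit in the round in which it is planned.
- A larger block, with $\lambda$ links, groups the rounds into *frames* of $\lambda/4$ rounds. It sends the flits planned in one frame in consecutive rounds of the next frame. They are sorted by flow, and the order within each flow is kept.

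**Lemma 7.** These rules define a valid 1-causal protocol, in which $f_k$ has at most $(C_k+\eta)^{35mB}$ states.

*Proof.* A flit that uses link number $y$ in cycle $t$ is in a block of level $(t-y)\bmod m$. Two colliding flits would therefore have entered the same block in the same cycle, which is excluded.

Consider a flit planned in round $u$ at a block of $\lambda$ links. At level 0, it has crossed the block by time $m(u+1)$. At a higher level, we have $m\ge2$ and the flit enters before time $m(u+\lambda/2)$. It has then crossed by time
$$m(u+\lambda/2)+\lambda\le m(u+\lambda).$$
Thus every flit has reached a block when it becomes available there. If flits carry their availability rounds, each block can be operated by the router at which its first link is located. Information then travels only with flits, so the protocol is 1-causal.

It remains to count states. The counts of a message on the links of a block at time $t$ are determined by two items: the number of its flits that have entered, and the positions of their entries among the last $\lambda$ cycles.

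At level 0, the first item suffices. At a higher level, a frame lasts at least $\lambda/2$ cycles, so the last $\lambda$ cycles meet at most three frames. Within a frame, the entries of one message form an arithmetic progression with difference $m$. Its part in the last $\lambda$ cycles is empty or determined by its two ends. Each block therefore allows at most
$$(C_k+1)(\lambda^2+1)^3\le(C_k+\eta)^7$$
possibilities. Lemma 6 completes the count. ∎

## VI. Scheduling Analysis

We show that a higher-priority flit needs to be charged only once along a route. The idea is the pay-multiplexing-only-once principle of Schmitt et al. [13], and Lemma 6 makes it applicable to blocks. For $m=1$, the protocol is link-based priority scheduling without backpressure, which is close in spirit to [6].

At a block of $f_k$, the *$k$-time* of round $u$ is $u$ minus the number of links before that block on the route of $f_k$. A flit that passes between two consecutive blocks of $f_k$ becomes available at the second at the same $k$-time at which it was planned at the first.

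Let $W_k=R_k-\eta_k+1$, so that $C_k\le W_k\le T_k$. At speed $m$, the arrival rounds of $f_k$ are at least $T_k$ apart.

**Lemma 8.** If a message of $f_k$ has arrival round $a$, then all its flits are planned at all its blocks at $k$-times in $[a,a+W_k)$.

*Proof.* No flit of the message is planned before $k$-time $a$. For the upper bound, use induction on $k$, and consider the first message of $f_k$ that violates it. Let $\beta_1,\dots,\beta_q$ be its blocks. Its last flit is not planned at $\beta_q$ before $a+W_k$. All times below are $k$-times unless stated otherwise.

Call a flit *relevant* if its flow has index at most $k$. Call $\beta_h$ *clear at $\tau$* if every relevant flit that became available there before $\tau$ was also planned there before $\tau$. If $\beta_h$ is not clear at $\tau+1$, then it plans a relevant flit at $\tau$.

Set $\tau_q=a+W_k$. For $h=q,\dots,1$, let $\tau_{h-1}$ be the largest integer in $(a,\tau_h]$ at which $\beta_h$ is clear, or $a$ if there is none. Then $a\le\tau_0\le\dots\le\tau_q$, and the following holds for $1\le h<q$:

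> (P) Suppose that $\tau_h>a$, and that a relevant flit is planned at $\beta_h$ before $\tau_h$ and has $\beta_{h+1}$ as its next block. Then it is planned at $\beta_{h+1}$ before $\tau_h$.

Indeed, the flit is available at $\beta_{h+1}$ before $\tau_h$, and that block is clear at $\tau_h$.

If $\tau_0>a$, then the last flit of the message is planned at $\beta_1$ before $\tau_0$. Repeated use of (P) shows that it is planned at $\beta_q$ before $\tau_q$, a contradiction. Hence $\tau_0=a$.

For each integer $\tau\in[\tau_{h-1},\tau_h)$, the block $\beta_h$ is not clear at $\tau+1$. We *charge* $\tau$ to the relevant flit that $\beta_h$ plans at $\tau$. This makes $W_k$ charges in total.

*No flit is charged twice.* Suppose that a flit is charged at $\beta_h$ and at $\beta_g$, with $h<g$. The first charge implies $\tau_h>a$. By Lemma 6, $\beta_h,\dots,\beta_g$ are consecutive blocks of this flit. By (P), it is planned at $\beta_g$ before $\tau_{g-1}$, so it cannot be charged there.

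*At most $C_k-1$ charges go to $f_k$.* Earlier messages are planned everywhere before $a$, and later ones not before $a+T_k\ge\tau_q$. The last flit of the present message is not charged, since (P) would then show that it is planned at $\beta_q$ before $\tau_q$.

*The other charges go to $share_k$.* Fix $f_j\in share_k$. By Lemma 6, $j$-time and $k$-time differ by the same constant on all common blocks. The charges to $f_j$ therefore occur at distinct $j$-times in an interval of length $W_k$. By induction, each message of $f_j$ is charged only in the $W_j$ units of $j$-time starting at its arrival round, and it is charged at most $C_j$ times. Since $W_j-C_j=R_j-c_j$, Lemma 1 bounds these charges by
$$\left\lceil\frac{W_k+W_j-C_j}{T_j}\right\rceil C_j\le\left\lceil\frac{R_k+R_j-c_j}{T_j}\right\rceil c_j.$$

Summing and applying (1) gives
$$W_k\le C_k-1+R_k-c_k=W_k-1,$$
a contradiction. ∎

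**Theorem 2.** Let $m\ge1$ be an integer. Every accepted set with XY routes of at most $\eta$ links has a 1-causal protocol that is correct at speed $m$ and in which $f_k$ has at most
$$(C_k+\eta)^{35m(\eta^{1/m}+4)}$$
states.

*Proof.* Lemma 7 gives causality and the number of states. Consider a message released at $r$, with arrival round $a$. By Lemma 8, its last flit is planned at the ejection link by round
$$a+W_k-1+(\eta_k-1)=a+R_k-1.$$
The gate cycle of that link is the first cycle of the round. Since $ma\le r+m-1$, delivery is complete by time $m(a+R_k-1)+1\le r+mD_k$. ∎

Let $K_v(s,\eta)$ be the least $K$ such that every accepted set with XY routes of at most $\eta$ links, and messages of at most $\eta^2$ flits, has a $v$-causal protocol with at most $K$ states that is correct at speed $s$. Any larger fixed power of $\eta$ could replace $\eta^2$.

**Corollary 1.** For every fixed real $s\ge1$ and fixed $v$,
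$$\Omega\big(\eta^{1/\lfloor s\rfloor}\big)\le\log_2K_v(s,\eta)\le O\big(\eta^{1/\lfloor s\rfloor}\log\eta\big).$$

*Proof.* Use both theorems with $m=\lfloor s\rfloor$. In Theorem 1, $N$ is then a constant. Take $b=\lfloor(\eta-2)^{1/m}/(4vmN^2)\rfloor$. For large $\eta$, we have $b\ge1$ and $N\ell\le\eta^2$. ∎

**Remark.** The exact exponent is proved for the jitter test. For the other parameter choices in Eq. (4) of [1], including the refined test, Theorem 2 holds at speed $2m$. Each of these tests implies
$$c_k+\sum_{f_j\in share_k}\lceil R_k/T_j\rceil c_j\le R_k.$$
Doubling every $R_k$, $D_k$ and $T_k$ then gives (1), because $\lceil(R_k+R_j)/T_j\rceil\le2\lceil R_k/T_j\rceil$.

## VII. The Speedup Required by SP²

We now return to the all-or-nothing property. The upper bound below uses the shifted grids of Hochbaum and Maass [14].

**Theorem 3.** Fix $v$ and $\varepsilon\in(0,1)$, and let $\eta$ be sufficiently large.

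1. Some accepted set in one row, with routes of at most $\eta$ links, has no $v$-causal simultaneous protocol that is correct at speed $(1-\varepsilon)\ln\eta/\ln\ln\eta$.
2. Every ideally schedulable set on the mesh, with arbitrary static routes of at most $\eta$ links, has a 1-causal simultaneous protocol that is correct at speed $(1+\varepsilon)\ln\eta/\ln\ln\eta$.

By Lemma 2, the two bounds match for the jitter test, for the refined test, and for ideal schedulability itself.

*Proof of 1.* Let $s$ be the stated speed. Take the set $\mathbf F$ of Section IV with
$$M=1,\qquad N=\lceil6s/\varepsilon\rceil,\qquad m=\lceil s/(1-\varepsilon/2)\rceil.$$
Then $\delta\ge(1-\varepsilon/2)/s$, so $(m+1)\delta>1$. Moreover,
$$\ln\ell_m=m\ln(4vN)\le(1+o(1))\frac{1-\varepsilon}{1-\varepsilon/2}\ln\eta,$$
so all routes have at most $\eta$ links.

Suppose that a correct $v$-causal simultaneous protocol exists. Lemma 3 gives $\hat C_i>3\ell_i$, so $C_k\ge\eta_k-1$ for every flow. The counts on its first and last links are $\min\{p,C_k\}$ and $\max\{0,p-\eta_k+1\}$. Together they determine $p$, and hence the whole state.

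For a pair $(g,I)$ of a chain, the source of $g$ is at least $2v|I|$ hops from both ends of each ancestor. Its release is therefore invisible to their first and last links during $I$. No pair is sensitive, and Lemma 4 with $\theta=0$ gives $(m+1)\delta<1$, a contradiction. ∎

*Proof of 2.* We use new parameters
$$H=\lceil\ln\ln\eta\rceil\ge3,\qquad B=\left\lceil\frac{\ln\eta}{(\ln\ln\eta)^3}\right\rceil,\qquad m=\lfloor\log_B\eta\rfloor.$$
Flow $f_k$ has *class* $i=\lfloor\log_B\eta_k\rfloor\in\{0,\dots,m\}$. Thus $T_k\ge D_k\ge c_k\ge B^i$, and $\eta_k<L_i:=B^{i+1}$.

*Tiles.* For $0\le\alpha<H$, tiling $(i,\alpha)$ puts router $(y,z)$ in the tile
$$\left(\left\lfloor\frac{y-\alpha L_i}{HL_i}\right\rfloor,\left\lfloor\frac{z-\alpha L_i}{HL_i}\right\rfloor\right).$$
Each coordinate range of a class-$i$ route contains at most one multiple of $L_i$. The route therefore lies within a single tile in at least $H-2$ tilings of its class. Assign the flow to exactly $H-2$ of these.

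*Cycles.* Write a cycle as $t=(H+1)u+\alpha$, with $0\le\alpha\le H$. If $\alpha<H$, it belongs to tiling $(1+(u\bmod m),\alpha)$. Otherwise, it belongs to tiling $(0,u\bmod H)$. A tiling of class $i$ thus owns every $P_i$-th cycle, where $P_0=H(H+1)$ and $P_i=(H+1)m$ for $i\ge1$.

*Grants.* A message of class $i$ released at $r$ requests $d_k=\lceil c_k/(H-2)\rceil$ grants in each of its tilings. A request becomes pending in the first cycle of that tiling at or after $r+2HL_i$. In every cycle of the tiling, each tile applies the ideal SP² rule to its pending requests. Each grant advances the counter $p$ of Definition 3 by one, until $p=c_k$. Further grants are left unused.

Routes in different tiles are disjoint, and each cycle belongs to one tiling. There are thus no collisions.

*Deadlines.* Let
$$\sigma=\max\left\{H(H+1),\ (H+1)m\left(\frac1{H-2}+\frac1B\right)\right\},$$
$$s=\sigma+2HB+H(H+1)+\frac{(H+1)m}{B}.$$
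We have $P_id_k\le\sigma c_k$, using $d_k\le c_k$ for $i=0$ and $c_k\ge B$ otherwise. Since $D_k\ge B^i$, we also have
$$2HL_i+P_i\le(s-\sigma)D_k. \tag{2}$$
At speed $s$, the requests of $f_k$ in one tiling therefore become pending at least $sT_k-P_i\ge\sigma T_k$ apart.

For the analysis, stretch each grant to last until the next cycle of its tiling. This gives exactly the ideal SP² schedule of these requests with demands $P_id_k\le\sigma c_k$. Dividing time by $\sigma$ and using ideal schedulability, each request completes within $\sigma D_k$ of becoming pending. By (2), all requests of the message complete by $r+sD_k$, which is no later than the next release of $f_k$. They supply $(H-2)d_k\ge c_k$ grants, so the deadline is met.

*Causality.* The grants of a tile up to cycle $t$ depend only on releases in that tile up to time $t-2HL_i$. Its diameter is less than $2HL_i$, so these releases are visible to all its links. A link of $f_k$ lies in every tile that serves $f_k$. It can therefore determine both the current grant and the counter $p$.

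Finally, $m=(1+o(1))\ln\eta/\ln\ln\eta$. Also $H\to\infty$, $H/B\to0$, and $HB+H^2=o(m)$. Hence $s=(1+o(1))m$. ∎

## VIII. Implementation Considerations

The lower bounds cover centralized arbiters and dedicated control networks, provided that their signals obey the limit $v$. They concern scaling, and their constants are large. If a signal can cross the whole chip in one cycle, ideal SP² is itself causal. The hard instances also have deadlines shorter than their periods, and we make no claim for implicit deadlines.

The protocol of Theorem 2 needs no control network. It does need time stamps on flits, and buffer space for one message per flow at block boundaries. Its analysis does not cover backpressure. The protocol of Theorem 3 distributes all release information within each tile, and we have not bounded the bandwidth or logic needed for this.

## IX. Conclusion

We have determined how far progressions can be pruned on a mesh when signals have a fixed speed. Keeping the single series of progressions of SP² costs a worst-case speedup of $(1+o(1))\ln\eta/\ln\ln\eta$. At a fixed speed $s$, the optimal number of states is $2^{\eta^{1/\lfloor s\rfloor+o(1)}}$ for the jitter test, XY routes and polynomial message sizes.

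A large state space is therefore unavoidable at constant speedup. Lemma 8 shows that it need not prevent a short response-time proof. It remains open to remove the logarithmic gap in Corollary 1, and to find the exact exponent for the refined test and for routes other than XY.
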